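\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,url}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Short Multipliers and Small Tables\\ for Number Parsing Without Fallback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mushtak and Lemire (2023) showed, with a computer search, that a table holding one 128-bit multiplier per decimal exponent converts 64-bit decimal significands to binary32 and binary64 numbers without a fallback. We treat $n$-bit significands, any binary precision $p$ and any exponent range, and our proofs need no computer. Multipliers of $n+p+2$ bits always give correct rounding. When exponents are unrestricted, this width is optimal for all $n\ge4$ and $p\ge9$. For 64-bit significands and binary64 it is 119~bits, and no 118-bit multiplier gives the exact leading bits at the decimal exponent $-31$. We also show that most of the table is unnecessary. For each fixed $k$, a table of $O(E^{1/k})$ words suffices to round correctly at all decimal exponents of magnitude below $E$, with a constant number of operations in the worst case on words of $O(n+p+\log E)$ bits. This holds however close the inputs come to a rounding boundary.
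\end{abstract}

\section{Introduction}

A number parser reads a string such as \texttt{6.022e23} as an integer significand $w=6022$ and an exponent $q=20$. It must then round $w\times10^q$ to a binary floating-point number with $p$ significant bits. The IEEE formats binary32, binary64 and binary128 have $p=24$, $53$ and $113$~\cite{ieee}. Throughout, we assume that $1\le w<2^n$, with $n,p\ge2$.

Fast parsers multiply $w$ by a tabulated approximation of $10^q$ and keep the leading bits of the product~\cite{lemire2021}. If the exact product is very close to a point where the rounded value changes, these bits could be wrong. The usual protection is a check that leads to a slow fallback. Mushtak and Lemire~\cite{mushtak} proved that the check can be dropped when $n=64$, $p\in\{24,53\}$ and the table holds 128-bit approximations for $-342\le q\le308$. Their proof ends with a program that inspects the continued fraction of every entry. For another format or a longer significand, one must run a new search, and the argument does not predict how wide the entries must be.

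We improve their theorem in both the width and the length of the table.

\emph{Width.} For all $n$, $p$ and $q$, there is a multiplier of $n+p+2$ bits with which Algorithm~\ref{algo:one} is exact (Theorem~\ref{thm:upper}). It is either the truncated power of ten or the next integer. The output determines the result in every IEEE rounding mode, including ties and subnormal numbers. Table~\ref{tab:widths} gives examples. For $n\ge4$ and $p\ge9$, one bit fewer fails at infinitely many exponents, even if we only round to nearest. For $n=64$ and $p=53$, one bit fewer fails to give the exact leading bits at $q=-31$ (Theorem~\ref{thm:lower}). Hence 119 bits is the least width that gives exact leading bits in the setting of Mushtak and Lemire.

\emph{Length.} Suppose that $|q|<E$, and fix an integer $k\ge1$. We round correctly with $k$ lookups in a table of $2k\lceil E^{1/k}\rceil$ entries and a constant number of operations on words of $O(n+p+\log E)$ bits (Theorem~\ref{thm:small}). Thus, for every fixed $\varepsilon>0$, a table of $O(E^\varepsilon)$ words gives worst-case constant time. The constants grow exponentially with $k$. The table stores the \emph{hardest case} of each block of exponents, and this choice makes the approximation more accurate exactly when more accuracy is needed. When $p$ is at least a suitable constant times $\log E$, the number of entries is optimal within a factor of $4k$ among parsers that get the significand from $w$ and $k$ entries alone (Proposition~\ref{prop:count}).

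Our tables differ from Lemire's, so we do not give a new proof for his particular table. Our results concern exactness and operation counts; we report no timings.

\begin{table}[t]
\centering
\begin{tabular}{llccc}
\toprule
 & format & significand bits $n$ & decimal digits & multiplier bits\\
\midrule
Mushtak and Lemire~\cite{mushtak} & binary32, binary64 & 64 & 19 & 128\\
\midrule
Theorem~\ref{thm:upper} & binary64 & 64 & 19 & 119\\
 & binary64 & 73 & 21 & 128\\
 & binary32 & 38 & 11 & 64\\
 & binary32 & 102 & 30 & 128\\
 & binary128 & 141 & 42 & 256\\
\bottomrule
\end{tabular}
\caption{Parameters for which no fallback is needed. The last five rows hold for every decimal exponent.}
\label{tab:widths}
\end{table}

\begin{algorithm}[t]
\begin{algorithmic}[1]
\Require integers $w\in[1,2^n)$ and $q$, and the multiplier $T[q]$ of Section~\ref{sec:upper}
\State $v\gets2^lw$, where $l$ is such that $2^{n-1}\le v<2^n$
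\State $z\gets T[q]\times v$
\State $m\gets\lfloor z/2^{2n}\rfloor$ \Comment{$p+1$ or $p+2$ bits}
\State $e\gets\lfloor\log_2 10^q\rfloor+n-p-1-l$
\State $\mathit{exact}\gets(2^{-n}<5^q<2^{p+1})$ and $(z\bmod2^{2n}<2^n)$ \label{line:exact}
\State \Return $m$, $e$, $\mathit{exact}$
\end{algorithmic}
\caption{Leading bits of $w\times10^q$ from one product. The first condition on line~\ref{line:exact} is a fixed range of exponents: $-27\le q\le23$ when $n=64$ and $p=53$. The integer $\lfloor\log_2 10^q\rfloor$ is used only for the binary exponent, and may be tabulated.}
\label{algo:one}
\end{algorithm}

\section{Related Work}

Clinger~\cite{clinger} and Gay~\cite{gay} gave correctly rounded parsers that resort to long integers on difficult inputs. Hack~\cite{hack} related the intermediate precision needed for conversion to the continued fractions of ratios of powers of two and five. Mushtak and Lemire~\cite{mushtak} removed the fallback from the Eisel--Lemire algorithm~\cite{lemire2021}. Cox~\cite{cox} went further: he obtains the leading bits and an exactness bit from 128-bit powers of ten, for both parsing and printing of binary64 numbers. Ergin~\cite{ergin} certifies the rounding decisions of a vectorized printer. These three correctness proofs all rest on a computation over the exponents of a fixed format. Our test for exactness, which looks for zeros after the leading bits, follows Lemire and Cox.

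Lemire~\cite{lemireshort} computed the range of integers over which a given truncated multiplier is exact. He listed rounded multipliers and best short multipliers as future work. Jeon~\cite{jeon} showed that the multipliers $\xi$ with $\lfloor v\xi\rfloor=\lfloor vx\rfloor$ for all small $v$ form an interval between two best rational approximations of $x$. Intervals of valid multipliers also appear in work on integer requantization~\cite{requant}. Theorem~\ref{thm:upper} is a short step from this idea. Our contribution on the width is its exact value, with matching lower bounds.

It is common to shorten a table by forming each power from several entries. The implementations of Ry\=u~\cite{adams} and Dragonbox~\cite{jeon} offer this for binary64, where the result can be checked by computer. Kupriianova, Lauter and Muller~\cite{klm} give a general scheme with an error bound. To deduce correct rounding from such a bound, one must know how close an input can come to a rounding boundary. For general parameters, linear forms in logarithms~\cite{baker} give a sufficient precision of $O((n+p)\log(E+n+p))$ bits, which is not a bounded number of words. We know of no earlier unconditional result that combines constant time with $O(E^\varepsilon)$ words for every $\varepsilon>0$.

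Two features of our construction have precedents. The accurate tables of Gal and Bachelis~\cite{gal} use arguments at which a function is unusually close to a machine number. Blum, Kalai and Wasserman~\cite{bkw} cancel one block of digits at a time by subtracting a representative, at the cost of a doubling at each level.

\section{Boundaries and Fractions}

A \emph{boundary} is a number $m\times2^e$, where $m$ and $e$ are integers and $1\le m\le2^{p+1}$. It is a \emph{midpoint} if it can be written with $m$ odd and $2^p<m<2^{p+1}$. In a format of precision $p$, the positive floating-point numbers, the points halfway between consecutive nonnegative ones and the overflow threshold are all boundaries. This includes the subnormal range. Hence, if we know how a positive number compares with each boundary (less, equal or greater), then we know its rounded value in every IEEE mode. By the \emph{$p+1$ leading bits} of a positive number, we mean the largest boundary that does not exceed it.

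Comparing $w\times10^q$ with a boundary $y$ amounts to comparing $10^q$ with $y/w$. To handle such ratios, we define for each integer $b\ge1$ the set
\[
R_b=\{2^e a/a' : a,a',e\in\mathbb Z,\ 1\le a,a'\le2^b\}.
\]

\begin{lemma}\label{lem:R}
The sets $R_b$ have the following properties.
\begin{enumerate}
\item[(i)] If $r\in R_b$ and $r'\in R_c$, then $rr'$ and $r/r'$ are in $R_{b+c}$.
\item[(ii)] For each $y>0$, the minimum of $|\ln(y/r)|$ over $r\in R_b$ exists and is at most $2^{-b}$.
\item[(iii)] If $r\in R_b$ and $r\ne1$, then $|r-1|>2^{-b-1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) is immediate. The minimum in (ii) exists because $R_b$ has finitely many elements in each compact subset of $(0,\infty)$. The numbers $2^ea$ with $2^{b-1}\le a\le2^b$ are in $R_b$, and the logarithms of consecutive ones differ by at most $\ln(1+2^{1-b})\le2^{1-b}$. This gives the bound.

For (iii), absorb the power of two into the numerator or the denominator. We get $r=A/B$ with distinct positive integers $A,B$ such that $\min(A,B)\le2^b$. If $A>B$, then $r-1\ge1/B\ge2^{-b}$. If $A<B$, then $1-r\ge1/(A+1)>2^{-b-1}$.
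\end{proof}

\section{Choosing the Multiplier}\label{sec:upper}

Fix $q$, let $g=\lfloor\log_2 10^q\rfloor$, and put
\[
x=10^q\times2^{p+1-n-g}\in[2^{p+1-n},2^{p+2-n}),\qquad t=\lfloor2^{2n}x\rfloor.
\]
The integer $t$ consists of the first $n+p+2$ bits of $10^q$. With $v$ and $e$ as in Algorithm~\ref{algo:one}, we have $w\times10^q=vx\times2^e$ and $2^p\le vx<2^{p+2}$.

Let $F$ be the set of rational numbers whose reduced denominator is less than $2^n$. We define
\[
T[q]=\begin{cases}
t&\text{if the interval $(t/2^{2n},\,x]$ contains no element of $F$,}\\
t+1&\text{otherwise.}
\end{cases}
\]
The continued fraction of $x$ gives the largest element of $F$ that does not exceed $x$, and so tells us which case applies.

\begin{lemma}\label{lem:floor}
We have $T[q]<2^{n+p+2}$, and $\lfloor vT[q]/2^{2n}\rfloor=\lfloor vx\rfloor$ for all integers $v\in[1,2^n)$.
\end{lemma}
\begin{proof}
If $\xi\le\xi'$ and $\lfloor v\xi\rfloor\ne\lfloor v\xi'\rfloor$, then $\xi<j/v\le\xi'$ for some integer $j$, so $(\xi,\xi']$ meets $F$. This proves the identity when $T[q]=t$, and $t<2^{n+p+2}$ holds by definition.

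Suppose that $T[q]=t+1$. Distinct elements $a/b$ and $a'/b'$ of $F$, in lowest terms, differ by at least $1/(bb')>2^{-2n}$. Thus $[t/2^{2n},(t+1)/2^{2n}]$ contains at most one element of $F$. There is one in $(t/2^{2n},x]$, so there is none in $(x,(t+1)/2^{2n}]$, and the identity follows again. Finally, $2^{p+2-n}$ is an element of $F$ that exceeds $x$. It must therefore exceed $(t+1)/2^{2n}$, which gives $t+1<2^{n+p+2}$.
\end{proof}

To break ties and to round upward, we must also know whether $vx$ is an integer.

\begin{lemma}\label{lem:exact}
For an integer $v\in[1,2^n)$, the number $vx$ is an integer if and only if $2^{-n}<5^q<2^{p+1}$ and $vT[q]\bmod2^{2n}<2^n$.
\end{lemma}
\begin{proof}
We first show that $x\in F$ if and only if $2^{-n}<5^q<2^{p+1}$. Let $c=\lfloor\log_2 5^q\rfloor$, so that $x=5^q\times2^{p+1-n-c}$. If $q\ge0$, the reduced denominator of $x$ is $2^{\max(0,n+c-p-1)}$. It is less than $2^n$ exactly when $c\le p$, that is, when $5^q<2^{p+1}$. If $q<0$, the reduced denominator is the larger of $5^{-q}$ and $5^{-q}2^{n+c-p-1}$. The second number is at most $2^{n-p-1}$, so $x\in F$ exactly when $5^{-q}<2^n$.

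If $x\notin F$, then $vx$ is not an integer and we are done. If $x\in F$, our definition gives $T[q]=\lceil2^{2n}x\rceil$. Hence $vT[q]/2^{2n}=vx+\delta$ with $0\le\delta<2^{-n}$. By Lemma~\ref{lem:floor}, the fractional part of $vT[q]/2^{2n}$ is that of $vx$ plus $\delta$. It is less than $2^{-n}$ if $vx$ is an integer. Otherwise it exceeds $2^{-n}$, because the denominator of $vx$ is less than $2^n$.
\end{proof}

Every boundary that is at least $2^p$ is an integer. Thus $\lfloor vx\rfloor$ and the exactness flag determine how $vx$ compares with every boundary. Multiplication by $2^e$ preserves the set of boundaries, and we obtain our first result.

\begin{theorem}\label{thm:upper}
For all $n,p\ge2$ and every integer $q$, the multiplier $T[q]$ has $n+p+2$ bits. For every integer $w\in[1,2^n)$, the output of Algorithm~\ref{algo:one} satisfies $m\ge2^p$ and
\[
m\times2^e\le w\times10^q<(m+1)\times2^e,
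\]
with equality on the left if and only if $\mathit{exact}$ is true. It determines the correctly rounded value of $w\times10^q$ at precision $p$ in every IEEE rounding mode.
\end{theorem}

For $n=64$ and $p=53$, we may store $2^9T[q]$ as a 128-bit entry. Then $m$ consists of the top 55 bits of the 192-bit product, which are the bits returned by the algorithm in~\cite{mushtak}.

\section{Excluding Narrower Multipliers}

We now allow any multiplier, however it is chosen. An \emph{$L$-bit multiplier} is a number $\tau=T\times2^f$, where $T$ and $f$ are integers and $1\le T<2^L$. Suppose that
\begin{equation}\label{eq:trap}
y/w<10^q<y'/w'
\end{equation}
for boundaries $y,y'$ and integers $w,w'\in[1,2^n)$, and that $\tau$ lies outside $[y/w,y'/w']$. Then
\[
w\tau<y<w\times10^q\qquad\text{or}\qquad w'\times10^q<y'<w'\tau.
\]
In either case, $\tau$ gives the wrong $p+1$ leading bits for some input. If $y$ and $y'$ are midpoints and the exponent range is unbounded, it also gives the wrong nearest floating-point number. We therefore look for intervals of this form that contain no $(n+p+1)$-bit multiplier.

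\begin{lemma}\label{lem:gap}
Let $n\ge4$, $p\ge9$ and $N=n+p+1$. There are two distinct numbers $r,r'\in(1,2)$, each a midpoint divided by an integer in $[1,2^n)$, such that $2^Nr$ and $2^Nr'$ lie strictly between the same two consecutive even integers.
\end{lemma}
\begin{proof}
Suppose first that $n\le p$, and let $K=2^{p+1-n}$. For $j\in\{2,3\}$, take $w_j=2^n-j$ and $m_j=Kw_j+1$. Then $m_j$ is odd and $2^p<m_j<2^{p+1}$, so $m_j/K$ is a midpoint. The ratio $r_j=m_j/(Kw_j)\in(1,2)$ satisfies
\[
2^Nr_j=2^N+\frac{2^{2n}}{2^n-j}=2^N+2^n+j+\frac{j^2}{2^n-j}.
\]
The last term is in $(0,1)$ because $n\ge4$. The two values are thus distinct, and both lie strictly between $2^N+2^n+2$ and $2^N+2^n+4$.

Suppose next that $n\ge p+1$, and let $K=2^{n-p-1}$. Let $J=8$ if $K=16$, and $J=4$ otherwise. Put $U=2^{p+1}/J$. For $j\in\{J-1,J\}$, take
\[
m_j=jU-1,\qquad w_j=Km_j-j,\qquad c_j=\frac1j+\frac1K.
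\]
Then $m_j$ is odd, $2^p<m_j<2^{p+1}$ and $j<w_j<2^n$. Hence $Km_j$ is a midpoint and $r_j=Km_j/w_j=1+j/w_j\in(1,2)$. Since $w_j=Kj(U-c_j)$ and $2^N=KJ^2U^2$, we have
\[
2^Nr_j=2^N+\frac{J^2U^2}{U-c_j}
=2^N+J^2U+\frac{J^2}{j}+\frac{J^2}{K}+\frac{J^2c_j^2}{U-c_j}.
\]
The two values are distinct because $c_{J-1}\ne c_J$. We bound the last three terms.
\begin{itemize}
\item The term $J^2/j$ lies in $[J,J+4/3]$.
\item The term $J^2/K$ is an even integer if $K\le16$, and it is at most $1/2$ if $K\ge32$.
\item The last term lies in $(0,1/6)$. Indeed, $U\ge256$ and $c_j\le4/3$ when $J=4$, while $U\ge128$ and $c_j<1/4$ when $J=8$.
\end{itemize}
Thus $2^Nr_j$ is an even integer that does not depend on $j$, plus a positive quantity smaller than $4/3+1/2+1/6=2$.
\end{proof}

If $\tau\in[1,2)$ is an $N$-bit multiplier, then $2^N\tau$ is an even integer. Hence the closed interval between $r$ and $r'$ contains no $N$-bit multiplier. Because $\log_2 10$ is irrational, the numbers $10^q/2^{\lfloor\log_2 10^q\rfloor}$ are dense in $[1,2)$, and infinitely many of them lie strictly between $r$ and $r'$. After scaling by a power of two, each gives an instance of~\eqref{eq:trap} with two midpoints.

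These exponents may be far outside the range of a practical format. For binary64, we can exhibit one inside the range. Let $q=-31$ and $x=2^{93}\times10^{-31}=2^{62}/5^{31}$, and take
\begin{align*}
y&=14\,599\,727\,769\,591\,267, & w&=14\,741\,957\,714\,304\,141\,515,\\
y'&=15\,300\,103\,948\,850\,018, & w'&=15\,449\,156\,929\,363\,715\,207.
\end{align*}
We have $w,w'<2^{64}$. We also have $y,y'<2^{54}$, so $y$ and $y'$ are boundaries for $p=53$.

\begin{lemma}\label{lem:example}
We have $y/w<x<y'/w'$, and $[y/w,y'/w']$ contains no 118-bit multiplier.
\end{lemma}
\begin{proof}
Direct multiplication gives
\begin{gather*}
2^{62}w-5^{31}y=185,\qquad 5^{31}y'-2^{62}w'=122,\\
2^{220}\bmod10^{31}=7\,102\,321\,526\,408\,785\,780\,068\,975\,640\,576.
\end{gather*}
By the third identity, the fractional part of $2^{127}x=2^{220}/10^{31}$ lies between $0.7102$ and $0.7103$. Since $2^{127}/5^{31}<3.654\times10^{16}$, the first two identities give
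\[
0<2^{127}\Bigl(x-\frac yw\Bigr)=\frac{185\times2^{127}}{5^{31}w}<0.46,\qquad
0<2^{127}\Bigl(\frac{y'}{w'}-x\Bigr)=\frac{122\times2^{127}}{5^{31}w'}<0.2888.
\]
As $0.7102-0.46>0$ and $0.7103+0.2888<1$, the interval contains no multiple of $2^{-127}$. In particular, it lies above $2^{-10}$, because $x>2^{-10}$. Every 118-bit multiplier above $2^{-10}$ is a multiple of $2^{-127}$.
\end{proof}

Dividing by $2^{93}$ gives an instance of~\eqref{eq:trap}. Together, the two lemmas show that the width in Theorem~\ref{thm:upper} is sharp.

\begin{theorem}\label{thm:lower}
\leavevmode
\begin{enumerate}
\item[(a)] Let $n\ge4$ and $p\ge9$, and let the exponent range be unbounded. There are infinitely many $q$ with the following property: for every $(n+p+1)$-bit multiplier $\tau$, there is an integer $w\in[1,2^n)$ such that $w\tau$ and $w\times10^q$ give different results when rounded to nearest at precision $p$.
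\item[(b)] For every 118-bit multiplier $\tau$, there is an integer $w\in[1,2^{64})$ such that $w\tau$ and $w\times10^{-31}$ differ in their 54 leading bits.
\end{enumerate}
\end{theorem}

\section{Shrinking the Table}\label{sec:small}

Theorem~\ref{thm:upper} makes a separate choice for each exponent. We lose that freedom if we build $10^q$ from entries shared by many exponents, so we need another way to stay on the correct side of every boundary.

Let $k\ge1$ and $E\ge2$ be integers, assume that $|q|<E$, and put
\[
h=\max(n,\,p+1,\,2k+1),\qquad M=\lceil E^{1/k}\rceil,\qquad b_i=2^{i-1}h.
\]
Every ratio $y/w$ of a boundary to a significand is in $R_h$. It is therefore enough to find a number that compares with each element of $R_h$ as $10^q$ does. The room available is
\[
d=\min_{r\in R_h}|\ln(10^q/r)|.
\]
By Lemma~\ref{lem:R}(ii), we have $d\le2^{-h}$. We use no lower bound on $d$, and the parser never computes it.

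The table has $k$ levels. At level $i$, for each integer $j$ with $-M\le j<M$, the $j$-th \emph{block} is the set of integers $u$ such that $\lfloor u/M^{k-i}\rfloor=j$. Among all pairs $(u,\rho)$ with $u$ in the block and $\rho\in R_{b_i}$, we select one that minimizes $|\lambda|$, where
\[
\lambda=\ln(10^u/\rho).
\]
This pair is the hardest case of the block. The entry stores $u$ and $\rho$ exactly, the latter as three integers $a,a',e$. It also stores a floating-point number $\tilde\lambda$ with $2k+3$ significant bits such that $|\tilde\lambda-\lambda|\le\eta|\lambda|$, where $\eta=2^{-2k-2}$. These short floating-point numbers have an exponent field wide enough to avoid underflow; we bound its size below. There are $2kM$ entries, and Algorithm~\ref{algo:two} reads one per level.

\begin{algorithm}[t]
\begin{algorithmic}[1]
\Require integers $w\in[1,2^n)$ and $q\in(-E,E)$, and the table of Section~\ref{sec:small}
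\State $q_1\gets q$, \ $P\gets1$, \ $S\gets0$
\For{$i=1,\dots,k$}
\State $(u_i,\rho_i,\tilde\lambda_i)\gets$ the entry of block $\lfloor q_i/M^{k-i}\rfloor$ at level $i$
\State $q_{i+1}\gets q_i-u_i$
\State $P\gets P\times\rho_i$ \Comment{exact; the fraction is not reduced}
\State $S\gets S+\tilde\lambda_i$ \Comment{rounded to nearest with $2k+3$ bits}
\EndFor
\State $S'\gets\operatorname{sign}(S)\times\max(|S|,\gamma)$ \Comment{$\gamma=2^{-2^kh-1}$ and $\operatorname{sign}(0)=0$} \label{line:clamp}
\State \Return the rational number $wP(1+S')$, rounded to the target format
\end{algorithmic}
\caption{Correct rounding of $w\times10^q$ from $k$ table entries.}
\label{algo:two}
\end{algorithm}

Write $\lambda_i=\ln(10^{u_i}/\rho_i)$ for the entries that are read, and let $P$ and $S$ denote the values at the end of the loop. The next lemma is the reason for storing hardest cases: no $\lambda_i$ can be much larger than $d$.

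\begin{lemma}\label{lem:descent}
Every lookup in Algorithm~\ref{algo:two} falls within the table. We have
\[
10^q=P\exp(\lambda_1+\dots+\lambda_k),\qquad\text{and}\qquad|\lambda_i|\le2^{i-1}d\quad\text{for }1\le i\le k.
\]
\end{lemma}
\begin{proof}
We show by induction, for $1\le i\le k+1$, that $|q_i|<M^{k-i+1}$ and that some $r_i\in R_{b_i}$ satisfies
\begin{equation}\label{eq:induction}
|\ln(10^{q_i}/r_i)|\le2^{i-1}d.
\end{equation}
For $i=1$, this follows from $E\le M^k$ and the definition of $d$.

Assume that it holds for some $i\le k$. Then $-M\le\lfloor q_i/M^{k-i}\rfloor<M$, so the entry exists. The integers $q_i$ and $u_i$ are in the same block, so $|q_{i+1}|<M^{k-i}$. The pair $(q_i,r_i)$ was a candidate when we selected the entry of this block. By minimality and~\eqref{eq:induction}, we get $|\lambda_i|\le2^{i-1}d$. Let $r_{i+1}=r_i/\rho_i$, which is in $R_{b_{i+1}}$ by Lemma~\ref{lem:R}(i). Then
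\[
|\ln(10^{q_{i+1}}/r_{i+1})|=|\ln(10^{q_i}/r_i)-\lambda_i|\le2^id,
\]
which completes the induction.

At the end, $|q_{k+1}|<1$, so $q=u_1+\dots+u_k$. Multiplying the identities $10^{u_i}=\rho_i\exp(\lambda_i)$ gives the formula for $10^q$.
\end{proof}

A few significant bits of each $\lambda_i$ are therefore enough to approximate $10^q$ with a relative error below $d$, no matter how small $d>0$ is.

\begin{lemma}\label{lem:error}
We have $|\ln(P(1+S)/10^q)|\le3d/4$.
\end{lemma}
\begin{proof}
Let $\Lambda=\lambda_1+\dots+\lambda_k$. By Lemma~\ref{lem:descent}, the quantity to bound is $|\ln(1+S)-\Lambda|$, and $\sum_i|\lambda_i|\le(2^k-1)d$. The first addition to $S$ is exact. Each $\lambda_i$ is thus subject to at most $k$ relative errors of size at most $\eta$: one when it is stored and at most $k-1$ in the additions. Since $k\eta\le1$, we have $(1+\eta)^k-1\le2k\eta$, and so
\[
|S-\Lambda|\le2k\eta\times2^kd=k\,2^{-k-1}d\le d/4.
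\]
It follows that $|S|\le2^kd$. Because $d\le2^{-h}\le2^{-2k-1}$, we get $|S|\le1/4$ and
\[
|\ln(1+S)-S|\le S^2\le4^kd^2\le d/2.
\]
We conclude by adding the two bounds.
\end{proof}

If $S$ is tiny, then $1+S$ has a very long binary expansion. Line~\ref{line:clamp} replaces it with a short one, without changing any comparison.

\begin{lemma}\label{lem:compare}
For every $r\in R_h$, we have $\operatorname{sign}(P(1+S')-r)=\operatorname{sign}(10^q-r)$.
\end{lemma}
\begin{proof}
We first prove the claim with $S$ in place of $S'$. If $d=0$, Lemma~\ref{lem:error} gives $P(1+S)=10^q$. If $d>0$, the same lemma and the definition of $d$ show that no element of $R_h$ lies in the closed interval between $P(1+S)$ and $10^q$.

Now suppose that $S'\ne S$. Then $1+S$ and $1+S'$ are both in $(1,1+\gamma]$ or both in $[1-\gamma,1)$. Since $h+b_1+\dots+b_k=2^kh$, Lemma~\ref{lem:R}(i) gives $r/P\in R_{2^kh}$. By Lemma~\ref{lem:R}(iii), $r/P$ is in neither interval. Hence $1+S$ and $1+S'$ lie strictly on the same side of $r/P$.
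\end{proof}

Taking $r=y/w$, we see that $wP(1+S')$ and $w\times10^q$ compare in the same way with every boundary $y$, including in cases of equality. Algorithm~\ref{algo:two} is thus correct in every rounding mode.

To count its cost, we assume words of at least $h+\log_2E$ bits. A \emph{word operation} is a memory access, or an addition, subtraction, multiplication, division, comparison, shift or leading-zero count on words.

\begin{lemma}\label{lem:cost}
The table occupies $O(2^kM)$ words, and Algorithm~\ref{algo:two} uses $O(4^k)$ word operations, with absolute implied constants. For fixed $k$, the table can be built in time polynomial in $n$, $p$ and $E$.
\end{lemma}
\begin{proof}
Consider an entry at level $i$, with $\rho=2^ea/a'$. We have $|u|\le M^k\le2^kE$. By Lemma~\ref{lem:R}(ii), $|\lambda|\le2^{-b_i}$, so
\begin{equation}\label{eq:erange}
|e-u\log_2 10|\le b_i+1.
\end{equation}
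If $\lambda\ne0$, then $10^u/\rho$ is an element of $R_{3|u|+b_i}$ other than $1$, and Lemma~\ref{lem:R}(iii) gives $|\lambda|\ge2^{-3|u|-b_i-2}$. Hence $u$, $e$ and $\tilde\lambda$, including its exponent, fit in $O(1)$ words. The integers $a$ and $a'$ fit in $O(2^i)$ words. Summing over the levels gives the size of the table.

Each value of $S$ is a multiple of the least unit in the last place among the nonzero $\tilde\lambda_i$. Its exponent therefore also fits in $O(1)$ words, and each floating-point addition takes $O(1)$ word operations. We keep $P$ as a numerator, a denominator and a binary exponent. The $i$-th update takes $O(4^i)$ operations with schoolbook multiplication.

The number $S'$ has at most $2k+3$ significant bits, and either $S'=0$ or $\gamma\le|S'|\le1/4$. Thus $1+S'$ has $O(2^kh)$ bits. We can write $wP(1+S')=2^fA/B$, where the integers $A$ and $B$ have $O(2^k)$ words. After normalization, one schoolbook division gives the $p+1$ leading bits and tells us whether the remainder is zero. This determines the rounded value in $O(4^k)$ operations.

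To build an entry, we try every $u$ in the block and every $e$ that satisfies~\eqref{eq:erange}. The continued fraction of the rational number $10^u2^{-e}$ gives its nearest neighbors among the fractions $a/a'$ with $1\le a,a'\le2^{b_i}$. We compare the candidates exactly through the rational numbers $\max(10^u/\rho,\rho/10^u)$. We then evaluate one logarithm to the required relative accuracy, using the lower bound on $|\lambda|$ above. For fixed $k$, the number of candidates and the lengths of all operands are polynomial in $n$, $p$ and $E$.
\end{proof}

Lemmas~\ref{lem:compare} and~\ref{lem:cost} give our main result.

\begin{theorem}\label{thm:small}
Let $n,p,E\ge2$ and $k\ge1$ be integers, and let words have at least $\max(n,p+1,2k+1)+\log_2E$ bits. There is a table of $2k\lceil E^{1/k}\rceil$ entries, occupying $O(2^kE^{1/k})$ words, with which Algorithm~\ref{algo:two} rounds $w\times10^q$ correctly at precision $p$, in every IEEE rounding mode, for all integers $w\in[1,2^n)$ and $q\in(-E,E)$. On every input, it reads $k$ entries and uses $O(4^k)$ word operations.
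\end{theorem}

In Algorithm~\ref{algo:two}, the exponent $q$ serves only to select the entries. For parsers of this kind, a counting argument shows that $E^{1/k}$ is the right order. We need the following special case of Baker's theorem on linear forms in logarithms~\cite{baker}: there is an absolute constant $c>0$ such that $|a\ln10-b\ln2|\ge(2a)^{-c}$ for all integers $a\ge1$ and $b$.

\begin{proposition}\label{prop:count}
There is an absolute constant $C$ with the following property. Let $E\ge2$ and $p\ge C\log_2E$, and suppose that $10^q$ is in the normal range of the format for all $|q|<E$. If a parser rounds correctly at these exponents, and the significand it returns is a function of $w$ and of the contents of $k$ table entries alone, then its table has at least $E^{1/k}$ entries.
\end{proposition}
\begin{proof}
Take $w=1$. Rounding changes the logarithm of a number in the normal range by at most $2^{1-p}$. If $10^q$ and $10^{q'}$ receive the same significand, with $-E<q'<q<E$, then for some integer $b$ we have
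\[
(4E)^{-c}\le|(q-q')\ln10-b\ln2|\le2^{2-p}.
\]
This implies $p\le(2+3c)\log_2E$, which is excluded if $C=3+3c$. The parser must therefore return $2E-1$ distinct significands. With a table of $Z$ entries, it can return at most $Z^k$. Hence $Z\ge E^{1/k}$.
\end{proof}

We do not know whether the factor $4^k$ in Theorem~\ref{thm:small} can be replaced by a polynomial in $k$.

\end{document}
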